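# Can a Wide Convolutional Network Be Both a Good Student and a Good Teacher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cagnetta, Favero and Wyart found that infinitely wide deep ReLU convolutional networks (CNNs) learn local targets at nearly the optimal rate, yet generate random functions that are hard to learn in high dimension. We prove that neither property can be improved without worsening the other. Consider a network without pooling, of any depth and connectivity, whose layers share an arbitrary activation function. Suppose that the Gaussian function defined by its kernel can be learnt from $n$ examples at rate $n^{-b}$ in dimension $D$. Then the same kernel learns functions of $d$ variables at best at the rate of dimension $(d+bD)/(1+b)$, whatever the loss, ridge or stopping time. Hierarchical CNNs attain this bound for every finite $b$, and the ReLU case proves a rate previously predicted by the replica method. For smooth activations such as tanh or GELU, the bound rules out any adaptation to locality. Finally, we construct a CNN with two different activations for which the trade-off disappears.

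## 1 Introduction

A generic function with $m$ derivatives in dimension $D$ can be learnt from $n$ noiseless examples with squared error $n^{-2m/D}$, and no better. If it depends on only $d$ known variables, the error falls to $n^{-2m/d}$. One hopes that a CNN obtains the second rate on local targets without being told their spatial scale.

Cagnetta, Favero and Wyart (2023), henceforth CFW, examined this hope for deep ReLU CNNs in the kernel regime. For a target supported on a receptive field of dimension $d$, they predicted the ridgeless rate $n^{-2m/d^\dagger}$. For noisy labels they derived the bound $n^{-2m/(2m+d^\dagger)}$. In both cases

$$d^\dagger=D\,\frac{d+2\nu}{D+2\nu},$$

with $\nu=1/2$ for the neural tangent kernel (NTK) and $\nu=3/2$ for the random feature kernel (RFK). The dimension $d^\dagger$ stays bounded as $D$ grows, but it exceeds $d$.

CFW also found that the random functions generated by these kernels can only be learnt at rate $n^{-2\nu/D}$. They concluded that the networks do well as students and badly as teachers.

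Could another activation or architecture close the gap between $d^\dagger$ and $d$, or produce learnable functions while remaining adaptive? In this paper we determine how far both results can be improved.

### 1.1 Our contributions

**A trade-off for every activation (Theorem 4.2).** If a kernel has exponent $b$ as a teacher, its effective dimension as a student is at least

$$\frac{d+bD}{1+b}.$$

The activation needs only one square-integrable derivative. The bound covers every linear combination of the $n$ kernel functions, even one chosen with knowledge of the target. Hence a student whose exponent survives as $D\to\infty$ must have $b=O(1/D)$. For smooth activations $b=\infty$, and even functions of a single patch are learnt no faster than generic functions.

**The trade-off is exact (Theorem 4.3).** Hierarchical CNNs attain the bound at all spatial scales simultaneously, with ridgeless regression. Powers of the ReLU realise every $b\in(0,\infty)$ for the NTK. A rougher activation realises $b=0$, where the gap between $d^\dagger$ and $d$ closes.

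**Two activations remove it (Theorem 5.1).** With one activation in the first layer and another above it, a hierarchical CNN can have $b=\infty$ together with the optimal student exponent on every set of patches.

### 1.2 Related work

Locality in shallow convolutional kernels was studied by Favero et al. (2021) and Misiakiewicz & Mei (2022). Scetbon & Harchaoui (2020) and Bietti (2022) describe deeper kernels through tensor products. For deep ReLU CNNs, Geifman et al. (2022) and Barzilai et al. (2023) give upper and lower eigenvalue bounds with different exponents. Xiao (2022) lets the dimension grow with $n$. The effect of the activation on fully-connected kernels is treated by Bietti & Bach (2021) and Holzmüller & Schölpple (2025). We know of no earlier limit on spatial adaptivity that holds for all activations.

The ridgeless predictions of CFW use the spectral bias ansatz (Bordelon et al., 2020). Rigorous learning curves under assumptions on the eigenvalue decay are due to Li et al. (2023), Barzilai & Shamir (2024) and Long et al. (2024). The last work also derives lower bounds from the representer theorem, in order to prove saturation. Our lower bound assumes no decay law.

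Several of our tools are borrowed:

- The link between compositional kernels and branching processes is from Liang & Tran-Bach (2022), following Daniely et al. (2016).
- Appendix C uses the truncation argument of Fuk & Nagaev (1971).
- Comparisons with polynomial or localised interpolants appear in Narcowich et al. (2007) and Rakhlin & Zhai (2019).
- Theorem 5.1 builds the classical hyperbolic cross (Dũng et al., 2018) into a network.

We prove all the spectral estimates that we need for the network kernels, and use no result of CFW.

## 2 Notation and setup

The input $x=(x_1,\dots,x_p)$ is uniform on $(\mathbb S^{s-1})^p$, with $s,p\ge2$. Put $q=s-1$ and $D=pq$. A nonempty set $S$ of patches has dimension $d_S=q|S|$.

For $k\in\mathbb N^p$, let $\mathcal Y_k$ be the span of the products of spherical harmonics of degrees $k_1,\dots,k_p$. We write $f_k$ for the projection of $f$ on $\mathcal Y_k$, $\|f\|$ for the $L^2$ norm, and $\|k\|=\max_a k_a$. For $m>0$, the local targets are

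$$\mathcal B_S^m=\Big\{f\text{ depending only on the patches in }S:\ \sum_k(1+\|k\|)^{2m}\|f_k\|^2\le1\Big\}.$$

An *activation* is a nonconstant, locally absolutely continuous function $\sigma$ with $\mathbb E\sigma(\zeta)^2=1$ and $\mathbb E\sigma'(\zeta)^2<\infty$, for $\zeta$ standard Gaussian. Its squared coefficients $\pi_i$ in the orthonormal Hermite basis form a probability distribution with finite mean. Let $\xi$ have this distribution, and put $\kappa(t)=\sum_i\pi_it^i$.

**Definition 2.1 (Wide network with a shared activation).** A skeleton has layers $0,\dots,L$, and the nodes of layer $0$ are the patches. Each node of layer $l\ge1$ reads a nonempty set of nodes of layer $l-1$. We assume that some node of layer $L$ has the whole input as its receptive field. At patch $a$ set $K_a=\Theta_a=x_a\cdot y_a$. At any other node $v$ set

$$K_v=\kappa(\bar K_v),\qquad \Theta_v=K_v+\bar\Theta_v\,\kappa'(\bar K_v),\tag{1}$$

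where a bar denotes the average over the nodes read by $v$. The RFK and the NTK are the averages of $K_v$ and $\Theta_v$ over layer $L$.

These are the usual infinite-width kernels of networks without pooling (Daniely et al., 2016; Arora et al., 2019). Filters may overlap. The *hierarchical CNN* of CFW is the case where $L\ge2$, the skeleton is a tree, and each first-layer node reads one patch. Its receptive fields are called *meta-patches*.

Let $\mathcal K$ be either kernel, with $\iota=0$ for the RFK and $\iota=1$ for the NTK. Its integral operator $T$ acts on $\mathcal Y_k$ as a scalar $\Lambda_k$. Its *order* is

$$\nu=\sup\{r\ge0:\ \mathbb E\,\xi^{r+\iota}<\infty\}\in[0,\infty].$$

Draw independent inputs $x^1,\dots,x^n$ and let

$$\mathcal V_n=\operatorname{span}\{\mathcal K(\cdot,x^\mu):\mu\le n\}.$$

This space contains the predictors of ridge and ridgeless regression. It also contains every iterate of stochastic gradient descent on the linearised network, with any loss, once the initial output is subtracted.

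The *exponent* of a sequence $\epsilon(n)$ is $\liminf_n\,(-\log\epsilon(n))/\log n$.

**Definition 2.2 (Teacher exponent and student dimension).** Let $F$ be the centred Gaussian function with covariance $\mathcal K$. The *teacher exponent* $b$ is the exponent of the smallest mean squared error with which any method can estimate $F$ from the pairs $(x^\mu,F(x^\mu))$.

The *student dimension* is $d_S^*=2m/\beta$, where $\beta$ is the exponent of

$$\sup_{f\in\mathcal B_S^m}\mathbb E\operatorname{dist}(f,\mathcal V_n)^2 .$$

For the RFK, $F$ is the output of the randomly initialised network. Below, $c$ and $C$ are positive constants that may depend on the network, on $m$, and on fixed exponents such as $\delta$.

## 3 Kernels with a shared activation and their spectra

For an integer $R\ge1$, define

$$\Lambda^{\rm glob}(R)=\max\{\Lambda_j:\ j\in\{R,R+1\}^p\}.$$

This eigenvalue belongs to functions that oscillate at frequency about $R$ in every patch. The maximum accounts for parity constraints.

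**Theorem 3.1 (Local and global eigenvalues).** For every network of Definition 2.1 and every $\delta>0$:

*(i)* If $r=0$ or $0<r<\nu$, then $\sum_{\|k\|\ge R}\Lambda_k\dim\mathcal Y_k\le CR^{-2r}$.

*(ii)* If $\nu<\infty$, then $\Lambda^{\rm glob}(R)\ge R^{-D-2\nu-\delta}$ for infinitely many $R$.

*(iii)* If $\nu=\infty$ and $\sigma$ is not a polynomial, then there are infinitely many $R$ such that $\Lambda_k\le\Lambda^{\rm glob}(R)$ whenever $\|k\|\ge R^{1+\delta}$.

The proof is in Appendix C. It writes the eigenvalues as expectations over a branching process that runs from the output to the input, with offspring law $\xi$. A large family born in the first layer creates high frequencies in one patch. A large family born in the last layer creates them in all patches.

When the activation is shared, these two events have comparable probabilities. A network therefore cannot put spectral mass on fine local features without putting comparable mass on fine global features.

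## 4 Generalisation properties and the teacher–student trade-off

**Spectral bias as an obstruction.** At least $cR^D$ eigenvalues are as large as $\Lambda^{\rm glob}(R)$. When they outnumber the examples, they prevent every mode with a smaller eigenvalue from being represented.

**Proposition 4.1.** Fix $\delta\in(0,1)$. As $R\to\infty$, uniformly in $n\le R^{D-\delta}$ and $f\in L^2$,

$$\mathbb E\operatorname{dist}(f,\mathcal V_n)^2\ge(1-o(1))\sum_{k:\ \Lambda_k\le\Lambda^{\rm glob}(R)}\|f_k\|^2 .$$

Combining this with Theorem 3.1 gives our main result.

**Theorem 4.2 (Teacher–student trade-off).** For every network of Definition 2.1, and for either kernel, $b=2\nu/D$. Moreover, for every $S$ and every $m>0$,

$$d_S^*\ \ge\ d_S^\dagger:=\frac{d_S+bD}{1+b},\tag{2}$$

where $d_S^\dagger=D$ if $b=\infty$.

The two kernels of one network satisfy $b_{\rm RFK}=b_{\rm NTK}+2/D$. The theorem thus also relates the fully trained network to its own random output. If the NTK has $d_S^*<D$, then

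$$b_{\rm RFK}\le\frac{d_S^*-d_S}{D-d_S^*}+\frac2D .$$

The curse of dimensionality in CFW's Lemma 5.2 is therefore forced by the adaptivity they observed.

**Attaining the bound.** Call an activation *regular* if $\pi_0,\pi_1>0$, $\nu<\infty$, and $\mathbb P(M\le\xi\le2M)=M^{-\nu-\iota+o(1)}$ as $M\to\infty$.

**Theorem 4.3 (Hierarchical CNNs attain the bound).** Consider a hierarchical CNN with a regular activation. Equality holds in (2) for every meta-patch $S$ and every $0<m\le d_S+2\nu$.

Furthermore, for every $\delta>0$ there are events $\mathcal E_n$, depending only on the inputs and with $\mathbb P(\mathcal E_n)\to1$, such that the ridgeless predictor $\hat f$ satisfies

$$\mathbb E\big[1_{\mathcal E_n}\|f-\hat f\|^2\big]\le n^\delta\sum_k\min\Big(1,\frac{n^{-1-b}}{\Lambda_k}\Big)^2\|f_k\|^2\tag{3}$$

for all large $n$ and all $f\in L^2$. On $\mathcal B_S^m$, the right side is at most $n^{-2m/d_S^\dagger+2\delta}$.

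The restriction on $m$ is the usual saturation threshold (Long et al., 2024). Proposition 4.1 and (3) together give a rigorous form of the spectral bias ansatz for these kernels.

**Noisy labels.** The same dimension governs ridge regression with noise. Let $\mathcal N(\lambda)=\operatorname{Tr}\,T(T+\lambda)^{-1}$.

**Proposition 4.4.** Add independent Gaussian noise of fixed positive variance to the labels. Consider any network of Definition 2.1 and ridges with $\mathcal N(\lambda_n)\le n^{1-\delta}$ for some $\delta>0$. Then the worst-case excess error of ridge regression on $\mathcal B_S^m$ has exponent at most $2m/(2m+d_S^\dagger)$. For the networks of Theorem 4.3, this holds for all ridges $\lambda_n\ge0$.

In particular, no choice of ridge improves the exponent in CFW's Corollary 5.1. The results of this section are proved in Appendices D and E.

## 5 Examples

**One activation.** The table lists NTKs of hierarchical CNNs with normalised activations. Here $S$ is a meta-patch and $m\le d_S+2\nu$. The orders are computed in Appendix F.

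| Activation | $\nu$ | $b$ | $d_S^*$ |
|---|---|---|---|
| $\pi_i\propto(i+2)^{-2}\log^{-2}(i+2)$ | $0$ | $0$ | $d_S$ |
| ReLU | $1/2$ | $1/D$ | $D\frac{d_S+1}{D+1}$ |
| $\mathrm{ReLU}^\gamma$, $\gamma>1/2$ | $\gamma-\frac12$ | $\frac{2\gamma-1}{D}$ | $D\frac{d_S+2\gamma-1}{D+2\gamma-1}$ |
| tanh, erf, GELU, SiLU, softplus | $\infty$ | $\infty$ | $\ge D$ |

The second row is the prediction of CFW. The first row has the optimal exponent $2m/d_S$ at every scale with one fixed network. The last row holds for every skeleton, and even when $S$ is a single patch.

**Two activations.** The sharing assumption in Theorem 4.2 cannot be dropped.

**Theorem 5.1 (No trade-off with two activations).** In a hierarchical CNN, give the first layer an activation with $\pi_i\propto(i+3)^{-\log\log(i+3)}$. Give all other layers the activation $\cos+\sin$. Then, for both kernels,

$$b=\infty\qquad\text{and}\qquad d_S^*=d_S$$

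for every set $S$ of patches, adjacent or not, and every $m>0$.

Both activations have infinite order. By Theorem 4.2, either one used in all layers would give $d_S^*\ge D$.

## 6 Conclusions and outlook

For wide networks with a shared activation, adaptivity as a student and learnability as a teacher obey the sharp constraint (2). The ReLU CNN of CFW lies on its boundary. Changing the depth, the connectivity or the shared activation cannot improve one exponent without lowering the other. Changing the activation between layers can make both optimal.

Our statements concern exponents at fixed dimension, for a network that does not change with $n$. We do not control how the constants depend on $D$. It remains open whether the restriction on the ridge in Proposition 4.4 can be removed for all activations, and whether a similar trade-off holds with pooling or feature learning.

## A Harmonic analysis on the multisphere

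The spaces $\mathcal Y_k$ are irreducible and pairwise inequivalent under $O(s)^p$, and $\dim\mathcal Y_k\asymp\prod_a(1+k_a)^{q-1}$.

Let $\mathcal P_j$ consist of the restrictions of polynomials that are homogeneous of degree $j_a$ in each patch $a$. It is the sum of the $\mathcal Y_k$ with $j-k\in(2\mathbb N)^p$, and $\dim\mathcal P_j\asymp\prod_a(1+j_a)^q$.

On one sphere, let $\chi(k,z)$ be the eigenvalue of the kernel $(x\cdot y)^z$ on harmonics of degree $k$. Counted with multiplicity, these eigenvalues sum to $1$. They vanish unless $z-k\in2\mathbb N$. In that case the Funk–Hecke formula gives (Azevedo & Menegatto, 2015)

$$\chi(k,z)=\frac{z!\,\Gamma(s/2)}{2^z\,(\frac{z-k}2)!\,\Gamma(\frac{z+k+s}2)},\qquad\frac{\chi(k+2,z)}{\chi(k,z)}=\frac{z-k}{z+k+s}.\tag{A1}$$

For $k\in\{0,1\}$ of the same parity as $z$, Stirling's formula gives $\chi(k,z)\asymp(1+z)^{-q/2}$. The ratio in (A1) is at most $e^{-k/z}$. It is at least $e^{-2(2k+s)/z}$ when $k\le z/2$. Multiplying ratios gives, for $z\ge1$,

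$$\chi(k,z)\le C(1+z)^{-q/2}e^{-k^2/4z}\,1\{z\ge k\},\tag{A2}$$

$$\chi(k,z)\ge c(1+z)^{-q/2}e^{-Ck^2/z}\quad\text{if }z\ge2k\text{ and }z\equiv k\pmod2.\tag{A3}$$

## B RFK and NTK as branching processes

Place one ancestor at a uniformly chosen node of layer $L$. Each individual at a node $v$ of layer $l\ge1$ independently has $\xi$ children. Each child is placed independently and uniformly among the nodes read by $v$.

Let $Z_a$ count the individuals at patch $a$. Put $|Z|=\sum_aZ_a$ and $Z_*=\min_aZ_a$. Let $N\ge1+|Z|$ be the total number of individuals in all layers.

Write $t_a=x_a\cdot y_a$. Conditioning on the first generation shows that $\mathbb E\prod_at_a^{Z_a}$ and $\mathbb E[N\prod_at_a^{Z_a}]$ obey the two recursions (1). Hence

$$\Lambda_k=\mathbb E\Big[N^\iota\prod_a\chi(k_a,Z_a)\Big].\tag{B1}$$

This remains true if the offspring law depends on the layer. By (A1),

$$T\succeq\Lambda_j\quad\text{on }\mathcal P_j.\tag{B2}$$

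Fix a node of layer $L$ that sees the whole input. Let $\mathbb P_i$ be the law of the process given that the ancestor is there and has $i$ children. Under $\mathbb P_i$, the vector $Z$ is a sum of $i$ i.i.d. vectors whose coordinates have positive finite means. The law of large numbers gives

$$\mathbb P_i(ci\le Z_a\le Ci\text{ for all }a)\to1\qquad(i\to\infty).\tag{B3}$$

## C Spectra: proof of Theorem 3.1

### C.1 Parts (i) and (ii)

By (A2) and (B1),

$$\sum_k\|k\|^{2r}\Lambda_k\dim\mathcal Y_k\le C\,\mathbb EN^{r+\iota}.$$

For $u\ge1$, Minkowski's inequality shows that the $L^u$ norm of the generation size grows by a factor of at most $(\mathbb E\xi^u)^{1/u}$ per generation. Taking $u=\max(1,r+\iota)$ makes the right side finite, which proves (i).

Now restrict (B1) to the event in (B3), with $R^2\le i\le4R^2$. One $j\in\{R,R+1\}^p$ has the parity of $Z$, and $N\ge i$. So (A3) gives, for large $R$,

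$$\Lambda^{\rm glob}(R)\ge cR^{2\iota-D}\,\mathbb P(R^2\le\xi\le4R^2).$$

If (ii) failed, summing this over dyadic $R$ would give $\mathbb E\xi^{\nu+\iota+\delta/4}<\infty$. This contradicts the definition of $\nu$.

### C.2 Part (iii)

Here $\xi$ is unbounded and all moments of $N$ are finite. For real $R\ge1$, put

$$F_R(z)=e^{-R^2/z}1\{z\ge R\},\qquad\Psi(R)=-\log\mathbb EF_R(|Z|),\qquad\Psi_*(R)=-\log\mathbb EF_R(Z_*).$$

The functions $\Psi\le\Psi_*$ are nondecreasing, and they are finite by (B3). Since $F_R(z)\le r!\,(z/R^2)^r$ for every integer $r\ge1$,

$$\Psi(R)/\log R\to\infty.\tag{C1}$$

**Step 1: reduction to $\Psi$ and $\Psi_*$.** By (A2), (A3) and (B1), for a suitable constant $C_0$,

$$\Lambda_k\le C\,\mathbb E[NF_R(|Z|)]\ \text{ if }\|k\|\ge2R,\qquad\Lambda^{\rm glob}(R)\ge c\,\mathbb E[N^{-D/2}F_{C_0R}(Z_*)].$$

For a random variable $0\le F\le1$, Hölder's inequality gives $\mathbb E[N^AF]\le C_{A,\eta}(\mathbb EF)^{1-\eta}$ for all $A>0$ and $\eta\in(0,1)$. Apply it to $F_R(|Z|)$ and to $N^{-D/2}F_{C_0R}(Z_*)$. We obtain

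$$-\log\Lambda_k\ge(1-o(1))\Psi(R)\ \text{ if }\|k\|\ge2R,\qquad-\log\Lambda^{\rm glob}(R)\le(1+o(1))\Psi_*(C_0R).$$

It therefore suffices to find, for every $\delta>0$, some $\eta>0$ such that

$$\Psi(R^{1+2\delta})>(1+\eta)\Psi_*(R)\quad\text{for arbitrarily large }R.\tag{C2}$$

Indeed, (iii) then holds at $\lfloor R/C_0\rfloor$, with $3\delta$ in place of $\delta$.

**Step 2: one group of children per patch.** We claim that

$$\Psi_*(R)\le p\,\Psi(CR)+C.\tag{C3}$$

Under $\mathbb P_i$, condition on the genealogy. Each member of the last generation lands in patch $a$ with probability at least some constant $\omega>0$. Since $Z_a\le|Z|$, it follows that $Z_a\ge\omega|Z|/2$ with conditional probability at least $\omega/2$.

For $i\ge p$, put $i'=\lfloor i/p\rfloor$. The ancestor's children contain $p$ disjoint groups of size $i'$, and they can be covered by $2p$ groups of that size. Hence, for $z>0$,

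$$\mathbb P_i\Big(Z_*\ge\frac{\omega z}{4p}\Big)\ge\Big[\frac\omega2\,\mathbb P_{i'}\Big(|Z|\ge\frac z{2p}\Big)\Big]^p\ge\Big[\frac\omega{4p}\,\mathbb P_i(|Z|\ge z)\Big]^p.$$

The probability $\mathbb P_i(|Z|\ge z)$ increases with $i$, and the law of $|Z|$ does not depend on the starting node. Average over $i\ge p$ and use Jensen's inequality. With $c_1=\omega/4p$, this gives

$$\mathbb P(Z_*\ge c_1z)\ge c\,\mathbb P(|Z|\ge z)^p.$$

Integrate over the level sets of the increasing function $F_{R/c_1}$ and use Jensen's inequality again:

$$\mathbb EF_R(Z_*)\ge\mathbb EF_{R/c_1}(Z_*/c_1)\ge c\,\big(\mathbb EF_{R/c_1}(|Z|)\big)^p.$$

This is (C3).

**Step 3: one large family.** We claim that, for large $R$,

$$\Psi(R^{1+\delta})\ge\min\{cR^\delta,\Psi_*(R)\}-C.\tag{C4}$$

The probability that some individual has more than $R^2$ children is at most $\mathbb EN\cdot\mathbb P(\xi>R^2)$. By (B3), this is at most $C\,\mathbb EF_R(Z_*)$.

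Outside that event, the process coincides with the one whose offspring law is $\xi'=\min(\xi,R^2)$. For $0\le u\le R^{-2}$ we have $\mathbb Ee^{u\xi'}\le e^{2u\mathbb E\xi}$. Iterating over the $L$ generations gives $\mathbb Ee^{c|Z|/R^2}\le e$ for the truncated process. Thus

$$\mathbb P(|Z|\ge R^{2+\delta})\le Ce^{-\Psi_*(R)}+Ce^{-cR^\delta}.$$

When $|Z|<R^{2+\delta}$, we have $F_{R^{1+\delta}}(|Z|)\le e^{-R^\delta}$. This proves (C4).

**Step 4: conclusion.** Let $\theta=(1+2\delta)/(1+\delta)$ and $\eta=(\theta-1)/2$, and suppose that (C2) fails. Then (C3) gives $\Psi(R^\theta)\le3p\,\Psi(R)$ for all large $R$. By iteration, $\Psi(R)\le C(\log R)^C$. By (C3), a bound of the same form holds for $\Psi_*$.

The minimum in (C4) is therefore eventually $\Psi_*(R)$. The failure of (C2) now gives, for all large $R$,

$$\Psi(R^\theta)\le(1+\eta)(\Psi(R)+C)\le\theta\,\Psi(R).$$

Iterating yields $\Psi(R)=O(\log R)$, which contradicts (C1). ∎

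## D Lower bounds for kernel predictors

### D.1 Polynomial interpolation at random points

**Lemma D.1.** Fix $\delta\in(0,1)$. Let $R$ be large, $n\le R^{D-\delta}$ and $\min_aj_a\ge R$. There is an $O(s)^p$-invariant event $\mathcal G$, of probability at least $1-CR^{-\delta}$, on which any labels can be interpolated in $\mathcal P_j$. The interpolant $If$ of smallest $L^2$ norm satisfies

$$\mathbb E\big[1_{\mathcal G}\|If\|^2\big]\le CR^{-\delta/2}\|f\|^2\qquad\text{for all }f\in L^2.$$

*Proof.* Let $\rho(x,y)=\max_a\sqrt{1-(x_a\cdot y_a)^2}$. This is a pseudometric, since each term is the operator norm of $x_ax_a^\top-y_ay_a^\top$. A ball of radius $u$ has measure at most $Cu^D$. Write $\rho_{\mu\mu'}=\rho(x^\mu,x^{\mu'})$.

Put $r=R^{-1+\delta/(2D)}$ and $J=\lceil2D/\delta\rceil$, so that $nr^D\le R^{-\delta/2}$. Let $\mathcal G$ be the event that:

- each input has fewer than $J$ other inputs within distance $2r$; and
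- $\rho_{\mu\mu'}\ge R^{-2}$ for all $\mu\ne\mu'$.

Its complement has probability at most $n(Cnr^D)^J+Cn^2R^{-2D}\le CR^{-\delta}$. We work on $\mathcal G$.

*Approximate Lagrange functions.* For $\mu\ne\mu'$, take a patch $a$ attaining $\rho_{\mu\mu'}$. Let $v$ be the unit vector along the component of $x_a^\mu$ orthogonal to $x_a^{\mu'}$. The linear function $P_{\mu\mu'}(x)=v\cdot x_a/\rho_{\mu\mu'}$ equals $1$ at $x^\mu$ and satisfies

$$|P_{\mu\mu'}(x)|\le\rho(x,x^{\mu'})/\rho_{\mu\mu'}.$$

For a fixed integer $A$, put $u=\lceil R/(2A)\rceil$ and $U(\cos\phi)=\sin(u\phi)/(u\sin\phi)$. The polynomial $U$ has degree $u-1$ and the parity of $u-1$. It satisfies $U(1)=1$ and $|U(\cos\phi)|\le\min(1,1/(u|\sin\phi|))$. Define

$$\ell_\mu(x)=\prod_a\Big[U(x_a\cdot x_a^\mu)^A\,(x_a\cdot x_a^\mu)^{e_a}\Big]\prod_{\mu'\ne\mu:\ \rho_{\mu\mu'}<r}P_{\mu\mu'}(x).$$

Because $A(u-1)+J\le R$, the exponents $e_a\ge0$ can be chosen so that $\ell_\mu\in\mathcal P_j$.

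The function $\ell_\mu$ equals $1$ at $x^\mu$ and vanishes at the other inputs in $B_\mu=\{\rho(\cdot,x^\mu)<r\}$. On this ball,

$$|\ell_\mu|\le W_\mu:=\prod_{\mu'\ne\mu:\ \rho_{\mu\mu'}<r}\frac{2r}{\rho_{\mu\mu'}},\qquad1\le W_\mu\le R^{2J}.$$

Outside it, $|\ell_\mu|\le R^{2J}(ur)^{-A}$. We choose $A$, in terms of $D$ and $\delta$, so that this is at most $\tau=R^{-D-2J}$ for large $R$.

*Exact interpolation.* The matrix $(\ell_\mu(x^{\mu'}))$ is within $n\tau$ of the identity in operator norm. Hence any labels $y$ are interpolated by $g=\sum_\mu w_\mu\ell_\mu$, with $|w-y|_2\le2n\tau|y|_2$. Each point lies in at most $J$ of the balls $B_\mu$, so

$$\|g\|^2\le Cr^D\sum_\mu w_\mu^2W_\mu^2+Cn\tau^2|y|_2^2\le Cr^D\sum_\mu y_\mu^2W_\mu^2.$$

The last step uses $n\tau R^{2J}\le1$ and $n\tau^2\le r^D$.

Finally, use the independence of the inputs and sum over dyadic shells of radii between $R^{-2}$ and $r$. Since $D\ge2$,

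$$\mathbb E[1_{\mathcal G}W_\mu^2\mid x^\mu]\le(1+Cr^D\log R)^{n-1}\le2.$$

Therefore $\mathbb E[1_{\mathcal G}\|If\|^2]\le Cnr^D\|f\|^2$. ∎

### D.2 Proof of Proposition 4.1

Let $j$ attain $\Lambda^{\rm glob}(R)$, and let $h=\sum_{\Lambda_k\le\Lambda_j}f_k$. If $\Lambda_j=0$, then $h\perp\mathcal V_n$ and we are done. Otherwise $T$ is invertible on $\mathcal P_j$, and we set

$$Q=1_{\mathcal G}\,T^{-1}IT,\qquad\varphi=1_{\mathcal G}h-Qh.$$

The function $T\varphi$ vanishes at every input, so $\varphi\perp\mathcal V_n$. By (B2) and Lemma D.1,

$$\mathbb E\|Qh\|^2\le o(1)\,\Lambda_j^{-2}\|Th\|^2\le o(1)\|h\|^2.$$

The bounded operator $\mathbb EQ$ commutes with $O(s)^p$. By Schur's lemma it preserves each $\mathcal Y_k$, so $\mathbb E\langle f,Qh\rangle=\mathbb E\langle h,Qh\rangle$. Consequently

$$\mathbb E\langle f,\varphi\rangle\ge(1-o(1))\|h\|^2,\qquad\mathbb E\|\varphi\|^2\le(1+o(1))\|h\|^2.$$

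Since $\langle f,\varphi\rangle\le\operatorname{dist}(f,\mathcal V_n)\|\varphi\|$, the Cauchy–Schwarz inequality completes the proof. ∎

## E Generalisation bounds

### E.1 Classical upper bounds

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$, $\|\cdot\|_n$ the empirical $L^2$ norm, and $\hat T$ the empirical covariance operator on $\mathcal H$. By invariance, $\|(T+\lambda)^{-1/2}\mathcal K(\cdot,x)\|_{\mathcal H}^2=\mathcal N(\lambda)$ for every $x$.

We use the following standard consequence of the operator Bernstein inequality (Minsker, 2017; see also Bach, 2017). For $0<\lambda\le\|T\|$, with probability at least $1-C\mathcal N(\lambda)e^{-cn/\mathcal N(\lambda)}$, we have $T\preceq2\hat T+\lambda$. Equivalently,

$$\|h\|^2\le2\|h\|_n^2+\lambda\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H.\tag{E1}$$

Assume that $\mathcal N(\lambda)\le n^{1-\delta}$, so that (E1) fails with probability at most $Ce^{-cn^\delta}$. Write $f=f_++f_-$, where $f_+$ collects the modes with $\Lambda_k\ge\lambda$.

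*Ridge regression.* Comparing the noiseless ridge predictor $\hat f_\lambda$ with $f_+$ gives

$$\|\hat f_\lambda-f\|_n^2+\lambda\|\hat f_\lambda\|_{\mathcal H}^2\le\|f_-\|_n^2+\lambda\|f_+\|_{\mathcal H}^2.$$

Apply (E1) to $\hat f_\lambda-f_+$, and predict $0$ when (E1) fails. The resulting estimator lies in $\mathcal V_n$, and its mean squared error is at most

$$C\sum_k\min(1,\lambda/\Lambda_k)\|f_k\|^2+Ce^{-cn^\delta}\|f\|^2.\tag{E2}$$

Averaged over the Gaussian teacher, this is at most $C\lambda\mathcal N(\lambda)+Ce^{-cn^\delta}$.

*Interpolation of $f_+$.* We use the duality argument of Schaback (1999). Let $\hat f_+$ be the ridgeless predictor for $f_+$. The error $h=f_+-\hat f_+$ vanishes at the inputs and is $\mathcal H$-orthogonal to $\hat f_+$. On (E1), $\|h\|^2\le\lambda\|h\|_{\mathcal H}^2=\lambda\langle T^{-1}f_+,h\rangle$. Hence

$$\|f_+-\hat f_+\|\le\lambda\|T^{-1}f_+\|.\tag{E3}$$

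### E.2 Proof of Theorem 4.2

**The teacher.** For $r$ as in Theorem 3.1(i), we have $\mathcal N(\lambda)\le CR^D+CR^{-2r}/\lambda$ for all $R\ge1$. Optimising over $R$ gives, for $\lambda\le1$,

$$\mathcal N(\lambda)\le C\lambda^{-D/(D+2r)}.\tag{E4}$$

Apply the averaged form of (E2) with $\lambda=n^{-(1-2\delta)(1+2r/D)}$. Letting $\delta\to0$ and $r\to\nu$ gives $b\ge2\nu/D$.

Conversely, the posterior mean lies in $\mathcal V_n$, which is independent of $F$. Its error is therefore at least the sum of all but the $n$ largest eigenvalues (Micchelli & Wahba, 1981). For $\nu<\infty$, take $R$ from Theorem 3.1(ii), let $j$ attain $\Lambda^{\rm glob}(R)$, and put $n=\lfloor\frac12\dim\mathcal P_j\rfloor\asymp R^D$. By (B2), the error is at least $cR^{-2\nu-\delta}$. Hence $b\le2\nu/D$.

**The student.** If $\sigma$ is a polynomial, then $T$ has finite rank. Some nonzero element of $\mathcal B_S^m$ is then orthogonal to every $\mathcal V_n$, and $d_S^*=\infty$.

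Otherwise fix a small $\delta>0$. For infinitely many $R$, we find an integer $M$ and a label $k$ supported in $S$ such that

$$\|k\|\le2M,\qquad\Lambda_k\le\Lambda^{\rm glob}(R),\qquad R^D\ge cM^{d_S^\dagger-O(\delta)}.\tag{E5}$$

- If $\nu<\infty$, take $R$ from Theorem 3.1(ii) and $M=\lceil R^{(D+2\nu+\delta)/(d_S+2\nu-\delta)}\rceil$. The labels supported in $S$ with $M\le k_a\le2M$ for $a\in S$ have total multiplicity at least $cM^{d_S}$. By Theorem 3.1(i), one of them has $\Lambda_k\le M^{-d_S-2\nu+\delta}\le\Lambda^{\rm glob}(R)$. The last condition in (E5) holds because $d_S^\dagger=D(d_S+2\nu)/(D+2\nu)$.
- If $\nu=\infty$, take $R$ from Theorem 3.1(iii) and $M=\lceil R^{1+\delta}\rceil$. Let $k$ equal $M$ on one patch of $S$ and $0$ elsewhere.

For a unit vector $Y\in\mathcal Y_k$, the target $f=(1+2M)^{-m}Y$ belongs to $\mathcal B_S^m$. At $n=\lfloor R^{D-\delta}\rfloor$, Proposition 4.1 gives $\mathbb E\operatorname{dist}(f,\mathcal V_n)^2\ge cM^{-2m}$. Letting $\delta\to0$ proves (2). ∎

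### E.3 Proof of Theorem 4.3

**Eigenvalues.** We first show that, for every meta-patch $S$, every $k$ supported in $S$ and every $\delta>0$,

$$\Lambda_k\ge c\,(1+\|k\|)^{-d_S-2\nu-\delta}.\tag{E6}$$

Let $v$ be a hidden node with receptive field $S$, and put $M=C(1+\|k\|)^2$ with $C$ large.

Suppose that $v$ is in layer $2$ or higher. Since $\pi_1>0$, with positive probability the process is a single line of descent down to $v$. Let the individual at $v$ have $i\in[M,2M]$ children. Then $Z$ is supported in $S$ and is a sum of $i$ i.i.d. vectors.

Since $\pi_0,\pi_1>0$, each summand equals $0$, and equals each coordinate vector of $S$, with positive probability. The parity of $Z$ therefore tends to the uniform law on $\{0,1\}^S$. Combined with the law of large numbers, this shows that with probability bounded below, $Z\equiv k\pmod 2$ and $Z_a\asymp i$ for all $a\in S$. Now (A3) and (B1) give

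$$\Lambda_k\ge cM^{\iota-d_S/2}\,\mathbb P(M\le\xi\le2M),$$

which implies (E6).

If $v$ is in layer $1$, choose $i_0\ge2$ with $\pi_{i_0}>0$. With positive probability, layer $1$ contains exactly $i_0$ individuals, all at $v$. Give the first one $i\in[M,2M]$ children, the second $0$ or $1$ children to fix the parity, and the others none. The same bound follows.

**The student dimension.** Put $\lambda=n^{-(1+b)(1-2\delta)}$. By (E4), $\mathcal N(\lambda)\le n^{1-\delta}$ for large $n$. Since $\hat f_+\in\mathcal V_n$, (E3) gives

$$\mathbb E\operatorname{dist}(f,\mathcal V_n)^2\le2\sum_k\min(1,\lambda/\Lambda_k)^2\|f_k\|^2+Ce^{-cn^\delta}\|f\|^2.$$

Let $u=2m/(d_S+2\nu+\delta)$, so that $u\le2$. By (E6), for $k$ supported in $S$,

$$\min(1,\lambda/\Lambda_k)^2\le(\lambda/\Lambda_k)^u\le C\lambda^u(1+\|k\|)^{2m}.$$

On $\mathcal B_S^m$ the sum is therefore at most $Cn^{-2m/d_S^\dagger+O(\delta)}$. This proves equality in (2), and the same estimate bounds the right side of (3).

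**The ridgeless predictor.** Let $\mathcal E_n$ be the intersection of (E1) with the event $\mathcal G$ of Lemma D.1, for $R=\lceil n^{1/(D-\delta)}\rceil$ and $j$ attaining $\Lambda^{\rm glob}(R)$. By linearity, $\hat f=\hat f_++\hat f_-$. The first part is controlled by (E3).

The second part has minimal $\mathcal H$ norm among the interpolants of $f_-$. So on $\mathcal E_n$, (E1) and (B2) give

$$\|\hat f_-\|^2\le2\|f_-\|_n^2+\frac{\lambda}{\Lambda^{\rm glob}(R)}\|If_-\|^2.$$

By (E6) applied to the whole input, $\lambda/\Lambda^{\rm glob}(R)\le Cn^{O(\delta)}$. Take expectations, apply Lemma D.1, and rename $\delta$. This gives (3). ∎

### E.4 Proof of Proposition 4.4

Polynomial activations are handled as in Appendix E.2. For the others, let $Y$ be a unit eigenfunction with eigenvalue $\Lambda>0$, and let $\hat Y$ be its noiseless ridge predictor. Then

$$\mathcal L(Y):=\mathbb E\langle Y,\hat Y\rangle=1-\lambda\Lambda\,\mathbb E\langle Y,(\hat T+\lambda)^{-1}Y\rangle_{\mathcal H}.$$

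Jensen's inequality gives $\mathcal L(Y)\le\Lambda/(\Lambda+\lambda)$, which also holds for $\Lambda=0$. If $\Lambda\ge7\lambda$, then (E1) gives $\mathcal L(Y)\ge3/4-o(1)\ge1/2$.

Take $R,M,k$ from (E5), let $j$ attain $\Lambda^{\rm glob}(R)$, and put $n=\lceil R^DM^{2m}\rceil$. There are two cases.

- If $\Lambda_j\le7\lambda_n$, then $\mathcal L\le7/8$ on $\mathcal Y_k$. The target $(1+2M)^{-m}Y$, with $Y\in\mathcal Y_k$, has squared bias at least $cM^{-2m}$.
- Otherwise $\mathcal L\ge1/2$ on an orthonormal eigenbasis of $\mathcal P_j$. Write the predictor as $\sum_\mu y_\mu g_\mu$. Since $\mathcal L(Y)=\mathbb E\sum_\mu Y(x^\mu)\langle g_\mu,Y\rangle$, Cauchy–Schwarz gives $\mathbb E\sum_\mu\langle g_\mu,Y\rangle^2\ge1/(4n)$. Summing over the basis, the noise contributes at least $cR^D/n\ge cM^{-2m}$ to the error.

Since $n\ge cM^{2m+d_S^\dagger-O(\delta)}$, with the $\delta$ of (E5) arbitrarily small, the first claim follows.

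For the second claim, only ridges below $\lambda_0=n^{-(1+b)(1-2\delta)}$ remain. The noise contribution is proportional to $\mathbb E\operatorname{Tr}[(G+n\lambda)^{-2}G_2]$, where $G$ is the kernel matrix and $G_2$ is the $L^2$ Gram matrix of the functions $\mathcal K(\cdot,x^\mu)$. It is nonincreasing in $\lambda$.

By (E6), $\Lambda^{\rm glob}(R')\ge7\lambda_0$ for $R'=\lfloor n^{(1-3\delta)/D}\rfloor$ and large $n$. The second case above, applied at $\lambda_0$, bounds the noise contribution below by $cn^{-3\delta}$ for all $\lambda\le\lambda_0$. Taking $\delta$ small completes the proof. ∎

## F Examples

### F.1 Orders of the activations

For $\sigma\propto\mathrm{ReLU}^\gamma$, let $h_i=\mathbb E[\sigma(\zeta)\mathrm{He}_i(\zeta)]$. Then $\pi_i=h_i^2/i!$ and $h_0,h_1>0$. The identity $x\sigma'(x)=\gamma\sigma(x)$ and Gaussian integration by parts give $h_{i+2}=(\gamma-i)h_i$. Hence

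$$\pi_{i+2}=\frac{(i-\gamma)^2}{(i+1)(i+2)}\,\pi_i.$$

On each parity class, $\pi_i$ is either eventually zero or of order $i^{-\gamma-3/2}$. At most one class is of the first kind. So $\sigma$ is regular, with $\nu+\iota=\gamma+1/2$.

The first activation in the table is $\sum_i\sqrt{\pi_i/i!}\,\mathrm{He}_i$. It has $\mathbb E\xi<\infty$ and $\mathbb P(M\le\xi\le2M)=M^{-1+o(1)}$, so it is regular and its NTK has order $0$.

Finally, $\mathbb E[\sigma^{(r)}(\zeta)^2]=\mathbb E[\xi(\xi-1)\cdots(\xi-r+1)]$. A smooth activation whose derivatives all grow at most polynomially therefore has $\nu=\infty$.

### F.2 Proof of Theorem 5.1

The activation $\cos+\sin$ has $\kappa(t)=e^{t-1}$, so individuals above the first layer have Poisson offspring. Below, $\xi$ and $\pi_i$ refer to the first layer. Put $X=X(k)=\sum_a\log(k_a+3)$. We claim that

$$-\log\Lambda_k=2X\log X+O(X).\tag{F1}$$

*Lower bound on $\Lambda_k$.* With positive probability, each first-layer node holds exactly one individual. Give the one above patch $a$ a number $z_a\in\{(k_a+3)^2,(k_a+3)^2+1\}$ of children, with the parity of $k_a$. By (A3) and (B1),

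$$\Lambda_k\ge c\prod_a\pi_{z_a}z_a^{-q/2}\ge e^{-2X\log X-CX}.$$

*Upper bound on $\Lambda_k$.* In this paragraph, constants do not depend on the integer $r\ge1$. From (A2) and $\chi\le1$,

$$\chi(k,z)\le\Big(\frac{Cr(1+z)}{(k+3)^2}\Big)^r.$$

Let $N'$ count the individuals in layers $1,\dots,L$. It has exponential moments, and $N\le N'\prod_a(1+Z_a)$. Given these layers, the $Z_a$ are independent. Each $1+Z_a$ has conditional moment of order $r+1$ at most $(N')^{r+1}\mathbb E(1+\xi)^{r+1}$. Moreover,

$$\mathbb E(1+\xi)^{r+1}\le C\sup_{y>0}e^{y(r+3-\log y)}=C\exp(e^{r+2}).$$

So (B1) gives $\Lambda_k\le(Cr)^{Cr}\exp(Ce^r-2rX)$. Choosing $r=\lceil\log X\rceil$ proves (F1).

*Rates.* Fix a small $\delta>0$. Put $X_n=(1-3\delta)q^{-1}\log n$ and $\lambda=e^{-2X_n\log X_n}$. Since $\dim\mathcal Y_k\le Ce^{(q-1)X}$, we have

$$\sum_ke^{-q(1+\delta)X}\dim\mathcal Y_k<\infty.$$

The modes with $X\le(1+\delta)X_n$ therefore number at most $Cn^{(1+\delta)^2(1-3\delta)}=o(n^{1-\delta})$. By (F1), all other modes have $\Lambda_k/\lambda\le e^{-2qX}$ for large $n$. Hence $\mathcal N(\lambda)\le n^{1-\delta}$, and (E2) applies.

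The product $\lambda\mathcal N(\lambda)$ decays faster than any power of $n$, so $b=\infty$.

By (F1), $\lambda/\Lambda_k$ also decays faster than any power of $n$, uniformly over $X\le(1-\delta)X_n$. Every other $k$ supported in $S$ satisfies

$$1+\|k\|\ge ce^{X/|S|}\ge cn^{(1-4\delta)/d_S}.$$

Thus (E2) is at most $Cn^{-2m(1-4\delta)/d_S}$ on $\mathcal B_S^m$, which gives $d_S^*\le d_S$.

For the converse, take $2n$ orthonormal harmonics on $S$ with $\|k\|\le Cn^{1/d_S}$. Since $\dim\mathcal V_n\le n$, one of them has expected squared distance at least $1/2$ from $\mathcal V_n$. Rescaling it into $\mathcal B_S^m$ gives $d_S^*\ge d_S$. ∎
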